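# One Unknown Sensor Suffices: A Regret Dichotomy for Continuous-Time Linear-Quadratic Systems with Nonlinear Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online control of a continuous-time stochastic linear-quadratic system whose state is seen only through an unknown nonlinear sensor. The benchmark is the optimal policy that knows the system and observes the whole state. For real-analytic sensors we prove a dichotomy. If the sensor satisfies a rank condition at one point and has no mirror symmetry, a single policy attains regret $\mathcal O(\sqrt{T\log T})$ almost surely. It needs no model class, no stabilizing controller, and no knowledge of the state dimension. Otherwise, for almost every plant, all policies have linear regret, even if the model is known. Almost every scalar cubic sensor is of the first kind, in every dimension, and the upper bound also holds for generic smooth scalar sensors. For stable plants and uniformly nondegenerate sensors, polynomially many noisy readings suffice.

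## I. Introduction

Linear stochastic differential equations with quadratic costs are the basic model of continuous-time reinforcement learning. Faradonbeh [1] gives an almost sure regret bound $\mathcal O(\sqrt T\log T)$ for a randomized certainty equivalent policy, assuming that the state is observed and that the closed loop stays stable. He lists imperfect observations and nonlinear systems as directions for further study. We treat a problem with both features: the plant is linear in hidden coordinates, and the policy sees an unknown nonlinear function of them.

Square-root regret is well understood when the state is observed, in continuous time [1]–[3] and in discrete time [4], [5]. With noisy linear sensors, one competes with the best output feedback [6]. The closest work on unknown nonlinear sensors is that of Mhammedi et al. [7], who learn an $\epsilon$-optimal discrete-time policy from $\mathcal O(\epsilon^{-6})$ trajectories. They require a stable plant, observations that determine the state, and a known function class containing the inverse of the sensor. Dean and Recht [8] learn that inverse nonparametrically from labelled states, at a cost exponential in the dimension.

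Without these assumptions, the policy must find the state while it stabilizes and regulates the plant, along one trajectory. If the sensor has fewer outputs than the state has coordinates, there is no inverse to learn.

We show that in continuous time one generic scalar sensor, about which the policy knows nothing, gives the square-root rate of full observation. Among analytic sensors we identify exactly those that fail. For almost every plant, they also fail when the whole model is known. Thus ignorance of an analytic sensor is never the obstacle to square-root regret.

The main tool is a decoder that recovers the state path exactly and causally, without knowing the sensor. It builds on several earlier ideas. Quadratic variations of a *known* function of a diffusion carry information about hidden coordinates [9], [10], and Clark and Crisan [11] characterize the known functions that determine the state by an asymmetry condition. For unknown *invertible* sensors, local covariances identify the latent geometry [12]–[14]. Gross [15] reconstructs unknown sceneries from Brownian observations over an infinite horizon. We also use pathwise quadratic variation [16], the expression of Hessians through the carré du champ [17], and anti-development [18]. The genericity argument is in the spirit of Takens [19], and the search for a stabilizing gain follows Mårtensson [20].

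Section II states the problem and classifies sensors. Section III presents the decoder and the policy, and Section IV gives the regret bounds. The appendices contain all proofs.

## II. Problem Formulation: Control Through an Unknown Sensor

The state $x_t\in\mathbb R^p$ and the input $u_t\in\mathbb R^q$ satisfy
$$dx_t=(Ax_t+Bu_t)\,dt+C\,dW_t,$$
where $x_0$ is fixed and $W$ is a standard Brownian motion. The running cost is $x^\top Qx+|u|_R^2$, where $|u|_R^2=u^\top Ru$ and $Q,R$ are positive definite.

**Assumption 1.** The pair $(A,B)$ is stabilizable and $C$ is invertible.

The policy observes a sensor output $y_t\in\mathbb R^m$ and a noisy record of the state cost:
$$y_t=\varphi(x_t),\qquad d\zeta_t=x_t^\top Qx_t\,dt+dW'_t .$$
Here $W'$ is an independent scalar Brownian motion. As in [7], cost feedback replaces knowledge of $Q$, which refers to hidden coordinates. The matrix $R$ is known, while $p,A,B,C,Q,\varphi,x_0$ are unknown.

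A policy is a nonanticipating Borel functional of $y$, $\zeta$ and an independent random seed. It is *admissible* if the closed loop has a solution on $[0,\infty)$ with locally square-integrable input. We write $\mathcal F_t$ for the history of all processes, including the hidden ones.

Let $P\succ0$ solve $A^\top P+PA-PBR^{-1}B^\top P+Q=0$, and let $K=-R^{-1}B^\top P$. Then $D=A+BK$ is Hurwitz, and $K$ depends smoothly on $(A,B,Q)$. Let $x^\star$ be the trajectory under $u^\star=Kx^\star$, with the same $x_0$ and $W$. Following [1],
$$\mathrm{Reg}(T)=\int_0^T\big(x_t^\top Qx_t+|u_t|_R^2-x_t^{\star\top}Qx_t^\star-|u^\star_t|_R^2\big)\,dt .$$

To classify sensors, define
$$\Gamma(f,g)=\nabla f^\top CC^\top\nabla g .$$
The *brackets* of depth zero are the components of $\varphi$. If $f,g$ are brackets of depth at most $d$, then $\Gamma(f,g)$ is a bracket of depth at most $d+1$. We list these expressions as $f_1,f_2,\dots$, in an order depending only on $m$.

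A point is *regular* if the gradients of the brackets span $\mathbb R^p$ there. The other points form the *singular set* $\mathcal S$. The sensor has a *mirror* if $z\mapsto\varphi(Cz)$ is invariant under the orthogonal reflection in some affine hyperplane.

**Definition 1.** A $C^\infty$ sensor is *revealing* if at least one of the following holds.

- **(R1)** $\mathcal S$ lies in a countable union of smooth submanifolds of codimension at least two.
- **(R2)** $\varphi$ is real-analytic, has a regular point, and has no mirror.

It is *concealing* if $\mathcal S$ has an interior point or $\varphi$ has a mirror.

If an analytic sensor has a regular point, then $\mathcal S$ lies in the zero set of a nonzero analytic determinant, so it is a null set. Hence every analytic sensor is either revealing or concealing.

For example, let $p=2$, $C=I$ and $\varphi(a,b)=a+b^3$. Then $\Gamma(\varphi,\varphi)=1+9b^4$ and $\Gamma(\varphi,\Gamma(\varphi,\varphi))=108b^5$, and (R2) holds. The sensor $a+b^2$ has a mirror.

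**Theorem 1.** Fix $C$, and let $p\ge2$ and $m=1$.

(a) For every $C^\infty$ function $\varphi$ and Lebesgue-almost every polynomial $\pi$ of degree at most $p+1$, the sensor $\varphi+\pi$ is revealing.

(b) Almost every polynomial of degree at most three is revealing.

(c) Every polynomial of degree at most two is concealing.

## III. Decoded Certainty Equivalent Policy: Algorithm and Intuition

The covariation of $f(x_t)$ and $g(x_t)$ has density $\Gamma(f,g)(x_t)$, whatever the input. So the output path gives the values of all brackets along the trajectory. These are values of unknown functions, and it remains to turn them into linear coordinates.

Let $F=(f_1,\dots,f_N)$ have Jacobian $J$ of rank $p$, and take $C=I$. Both of the following are observable:
$$G=JJ^\top=[\Gamma(f_i,f_j)]_{ij},$$
$$H_{ijl}=\nabla f_i^\top\nabla^2f_j\nabla f_l=\tfrac12\big[\Gamma(f_i,\Gamma(f_j,f_l))+\Gamma(f_l,\Gamma(f_j,f_i))-\Gamma(f_j,\Gamma(f_i,f_l))\big].$$
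The matrix $G$ determines $J$ up to an orthogonal factor. The array $H$ tells us how to keep this factor constant along the path.

Let $G^+$ be the pseudoinverse and put $\mathcal L[\eta]_{ij}=\sum_lH_{ijl}(G^+\eta)_l$. A subscript $k$ denotes evaluation at the $k$-th point of a time grid. Starting from a $p\times N$ matrix $M_0$ with $M_0^\top M_0=G_0$, compute
$$\begin{aligned}
\Theta_k&=\tfrac12(\mathcal L_k+\mathcal L_{k+1})[F_{k+1}-F_k],\\
M_{k+1}&=M_kG_k^+\big(G_k+\Theta_k-\tfrac12\Theta_k^\top G_k^+\Theta_k\big),\\
\hat w_{k+1}&=\hat w_k+\tfrac12(M_kG_k^++M_{k+1}G_{k+1}^+)(F_{k+1}-F_k).
\end{aligned}\tag{1}$$
As the mesh shrinks, $\hat w$ converges to a rigid motion of the state, as long as the state avoids $\mathcal S$. Under (R2) the state may cross $\mathcal S$, and analytic rigidity is used to follow it.

**Theorem 2.** There is a nonanticipating Borel functional $\Psi$, depending only on $m$, with the following property. Let $dx_t=b_t\,dt+C\,dW_t$, where $b$ is adapted and locally square-integrable, and let $\varphi$ be revealing. Then there is an $\mathcal F_1$-measurable orthogonal matrix $U$ such that, almost surely,
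$$\Psi_t(y)=UC^{-1}(x_t-x_1)\qquad\text{for all }t\ge1 .$$

The drift here need not be linear. For our plant, $w_t=\Psi_t(y)$ satisfies
$$dw=[A^\circ(w-w_c)+B^\circ u]\,dt+U\,dW,\qquad d\zeta=(w-w_c)^\top Q^\circ(w-w_c)\,dt+dW',$$
where $A^\circ,B^\circ,Q^\circ$ are the plant matrices in the new coordinates and $w_c=-UC^{-1}x_1$. Let $\xi=(w,\zeta)$, and let $\psi$ list $u$ and all monomials in $w$ of degree at most two. Then
$$d\xi_t=\theta\psi_t\,dt+d\widetilde W_t\tag{2}$$
for a matrix $\theta$ and a standard Brownian motion $\widetilde W$.

On the episode $I_n=[2^n,2^{n+1}]$, define
$$V_n=\int_{I_n}\psi\psi^\top dt,\qquad \hat\theta_n=\Big(\int_{I_n}d\xi\,\psi^\top\Big)V_n^{-1}.\tag{3}$$
Read $\hat A,\hat B$ from the coefficients of $w,u$ in the first $p$ rows of $\hat\theta_n$. Write the quadratic and linear terms in $w$ of the last row as $w^\top\hat Qw-2\hat w_c^\top\hat Qw$. If $\hat Q\succ0$ and $(\hat A,\hat B)$ is stabilizable, the *certainty equivalent law* is $w\mapsto\hat K(w-\hat w_c)$, where $\hat K$ is optimal for $(\hat A,\hat B,\hat Q,R)$. Near $\theta$ this law is a smooth function of the estimate, and at $\theta$ it gives $u=Kx$.

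For exploration, let $\sigma_n=(n2^{-n})^{1/4}$ and $dv=-v\,dt+dW''$. Here $W''$ is a private Brownian motion in $\mathbb R^q$, and $v$ restarts at zero in each episode. For stabilization, let $L_1,L_2,\dots$ list every rational $q\times p$ matrix infinitely often. The decoder supplies $p$.

**Algorithm 1: Decoded Certainty Equivalent Policy**

Apply $u=0$ on $[0,2]$. Set $j=1$ and $\kappa_1=0$. For $n=1,2,\dots$:

1. On $I_n$, apply $u_t=\kappa_n(w_t)+\sigma_nv_t$, where $w_t=\Psi_t(y)$.
2. Say that the episode *passes* if
$$\sup_{I_n}(|w|+|u|)\le n^2,\qquad |w_{2^{n+1}}|\le n,\qquad \lambda_{\min}(V_n)\ge2^{n/3}.$$
Say that it *descends* if $|w_{2^n}|>n$ and $|w_{2^{n+1}}|\le|w_{2^n}|/2$.
3. If it neither passes nor descends, increase $j$ by one.
4. If it passes and the certainty equivalent law of $\hat\theta_n$ is defined, let $\kappa_{n+1}$ be that law. Otherwise let $\kappa_{n+1}(w)=L_jw$.

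## IV. Performance Analysis: Regret Bounds

The following theorem is the main result.

**Theorem 3.** Fix $C,Q,R$ and $\varphi$.

(a) If $\varphi$ is revealing, then for every stabilizable $(A,B)$, Algorithm 1 is admissible and
$$\limsup_{T\to\infty}\frac{\mathrm{Reg}(T)}{\sqrt{T\log T}}<\infty\quad\text{almost surely.}$$

(b) If $\varphi$ is concealing, then for almost every stabilizable $(A,B)$ there is $c>0$ such that every admissible policy satisfies
$$\liminf_{T\to\infty}\frac{\mathrm{Reg}(T)}T\ge c\quad\text{almost surely.}$$
This includes policies that know $A,B,C,Q,\varphi$ and $x_0$.

For an analytic sensor, exactly one of the two cases applies.

Stability is a conclusion in part (a). The exceptional set in part (b) cannot be removed: if $A$ is Hurwitz and $B=0$, the zero input is optimal for any sensor.

Exact continuous observation can be replaced by sampling. A *noisy reading* at time $t$ returns $\zeta_t$, together with $\varphi(x_t)$ plus an independent standard Gaussian vector.

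Let $F$ consist of all brackets of depth at most $d$. Call $\varphi\in C^{d+4}$ *tame of depth $d$* if its derivatives up to order $d+4$, and the reciprocal of the $p$-th singular value of the Jacobian of $F$, are bounded by a polynomial in $|x|$. Depth zero covers $C^4$ immersions with such bounds, injective or not. Appendix A shows that tame scalar sensors exist in every dimension.

**Theorem 4.** Suppose that $A$ is Hurwitz and $\varphi$ is tame of depth $d$. There is a policy, depending only on $R,p,m,d$, that takes $\mathcal O(T^a)$ noisy readings by time $T$, with $a=650\cdot3^d$, and satisfies the bound of Theorem 3(a).

The exponent is large and has not been optimized. At fixed depth it does not depend on $p$ or $m$, although the sensor has only finitely many derivatives.

## V. Concluding Remarks and Future Work

For analytic sensors and almost every plant, a rank condition and the absence of a mirror decide whether full-state performance can be learned. When they hold, Brownian disturbances expose the entire state, even through one unknown scalar output.

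The upper bounds are asymptotic and pathwise. They do not control the expected cost of the initial search for a stabilizing gain. Smooth sensors that are neither revealing nor concealing remain unclassified. The best sampling exponent and the case of singular $C$ are also open.

## Outline of the Appendices

Appendices A–D prove Theorems 1–4, and Appendix E proves the auxiliary lemmas. Replacing $x$ by $C^{-1}x$ preserves the observations, the regret and all hypotheses. **We therefore take $C=I$.** The letter $c$ denotes positive constants that may change from line to line.

## Appendix A: Proof of Theorem 1

(a) Fix $\ell\ge p$, and let $\pi$ range over polynomials of degree at most $\ell+1$. Put $g_0=\varphi+\pi$, $g_{j+1}=\Gamma(g_0,g_j)$ and $\nu=\nabla g_0$. By induction, for $j\ge1$,
$$\nabla g_j=2\nabla^{j+1}g_0[\nu,\dots,\nu,\cdot]+(\text{a polynomial in derivatives of }g_0\text{ of order}\le j).$$
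If $\nu\ne0$, contraction with $j$ copies of $\nu$ maps the symmetric $(j+1)$-tensors onto $\mathbb R^p$. The derivatives of $\pi$ at a point can be prescribed freely up to order $\ell+1$. By the triangular form above,
$$(x,\pi)\mapsto[\nabla g_0,\dots,\nabla g_\ell](x)\in\mathbb R^{p\times(\ell+1)}$$
is a submersion on $\{\nu\neq0\}$. The map $(x,\pi)\mapsto\nu$ is a submersion everywhere.

Matrices of rank $r<p$ form a submanifold of codimension $(p-r)(\ell+1-r)\ge\ell+2-p$. By parametric transversality, for almost every $\pi$ the critical points of $g_0$ are isolated, and all other singular points lie in finitely many submanifolds of codimension at least $\ell+2-p$. Taking $\ell=p$ gives (R1).

(b) For $g_0=\frac12\sum_i i\,x_i^2$ we have $\nabla g_j=2^j(i^{j+1}x_i)_i$. By Vandermonde's formula, $\det[\nabla g_0,\dots,\nabla g_{p-1}]\ne0$ at $(1,\dots,1)$. This determinant is polynomial in the coefficients of $g_0$, so almost every cubic has a regular point.

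Counting monomials that are odd in one variable shows that the cubics with a given mirror form a subspace of codimension $p(p+1)/2+1>p$. Affine hyperplanes form a $p$-dimensional family. Hence the cubics with some mirror form a null set, and (R2) holds almost everywhere.

(c) After a rotation, the sensor is $\sum_i(\lambda_ix_i^2+b_ix_i)$ plus a constant. If $\lambda_i\ne0$, then $\{x_i=-b_i/(2\lambda_i)\}$ is a mirror. If all $\lambda_i$ vanish, any hyperplane whose normal is orthogonal to $b$ is a mirror. ∎

*Tame scalar sensors.* Apply (a) with $\ell=2p-1$ and $\varphi=x_1(1+|x|^2)^p$. Since $\partial_1\varphi\ge(1+|x|^2)^p$, small $\pi$ create no critical points. The remaining codimension is $p+1$, so $\mathcal S$ is empty for almost every small $\pi$. At depth $2p-1$, $\det(J^\top J)$ is then a positive polynomial. Such a polynomial is at least $c(1+|x|)^{-c'}$ [25], which gives tameness.

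## Appendix B: Proof of Theorem 2

On bounded intervals, the law of an Itô process with unit diffusion and almost surely square-integrable drift is absolutely continuous with respect to Wiener measure [21, Ch. 7]. So $x$ has the following Brownian properties almost surely.

- It is locally Hölder of order $0.4$, and its dyadic quadratic variation is $tI$.
- For $t>0$, it avoids any given countable union of submanifolds of codimension at least two.
- At positive rational times, it avoids any given null set.

**Step 1: Brackets and normalization.** By Taylor's formula, the dyadic sums $\sum\Delta f(x)\Delta g(x)$ over $[0,t]$ converge to $\int_0^t\Gamma(f,g)(x_s)\,ds$. The left derivative of this integral is $\Gamma(f,g)(x_t)$. By induction, all paths $f_i(x_s)$, $s\le t$, are Borel functionals of $y|_{[0,t]}$ that do not depend on the model.

The point $x_1$ is regular, so $p$ is the rank of the infinite Gram matrix $[\Gamma(f_i,f_j)(x_1)]$. Scan the brackets in order, keeping each one whose gradient at $x_1$ is independent of those already kept. Let $U$ be the unique orthogonal matrix that makes the matrix of these $p$ gradients upper triangular with positive diagonal. The selected indices and all vectors $U\nabla f_i(x_1)$ can be computed from the Gram matrix by Cholesky factorization. We must recover $w_s=U(x_s-x_1)$.

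**Step 2: Regular paths.** Suppose that, for some $N$, the Gram matrix of $f_1,\dots,f_N$ has rank $p$ throughout $[1,t]$. This condition is observable, and we take the least such $N$. Run (1) with mesh $h$, starting from $M_0=UJ(x_1)^\top$ and $\hat w_0=0$. By Lemma 4, the error is $\mathcal O(h^{-1}h^{1.2})$, so the limit as $h\to0$ is $w$.

Under (R1) the path avoids $\mathcal S$. By compactness, a suitable $N$ then exists for every $t$.

**Step 3: Analytic sensors.** Assume (R2). A *symmetry* is an isometry $\gamma$ of $\mathbb R^p$ with $\varphi\circ\gamma=\varphi$. Symmetries form a closed group $\mathcal G$ and preserve all brackets. Some $p$ brackets are injective near a regular point, so a symmetry close to the identity equals the identity.

Thus $\mathcal G$ is discrete and countable, and only finitely many of its elements carry a point of one given compact set into another. Since there is no mirror, the fixed set of each nontrivial symmetry is empty or has codimension at least two. The state avoids all these sets.

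For fixed $p$ and $t$, let $\mathcal P$ be the set of pairs $(\phi,w)\in C^\infty(\mathbb R^p,\mathbb R^m)\times C([1,t],\mathbb R^p)$ with these properties:

- $\phi$ is analytic, $0$ is regular, and the selected gradients at $0$ form an upper triangular matrix with positive diagonal;
- $w_1=0$, and $w_s$ is regular for rational $s$;
- no nontrivial symmetry of $\phi$ fixes a point of the path $w$.

The true pair, with $\phi(z)=\varphi(x_1+U^\top z)$, belongs to $\mathcal P$ almost surely.

We claim that the bracket paths determine an element of $\mathcal P$. Suppose $(\phi,w)$ and $(\phi',w')$ give the same paths. Lemma 5 at time 1 gives an orthogonal map $\gamma$ with $\phi'\circ\gamma=\phi$. Uniqueness of the QR factorization forces $\gamma=I$, so $\phi'=\phi$.

Lemma 5 now shows that at each rational $s$, we have $w'_s=\gamma w_s$ for some symmetry $\gamma$ of $\phi$. Only finitely many symmetries can occur. By continuity, the corresponding closed sets $\{s:w'_s=\gamma w_s\}$ cover $[1,t]$. They are disjoint by the last property of $\mathcal P$. By connectedness, one of them is the whole interval. Its symmetry fixes $w_1=0$, so it is the identity. This proves the claim.

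The set $\mathcal P$ is Borel. Indeed, analyticity is expressed by countably many Cauchy estimates on balls, and the rank and normalization conditions are Borel. Failure of the last property is the projection of a closed set along the $\sigma$-compact space of pairs (nontrivial isometry, time).

The Lusin–Souslin theorem states that an injective Borel map between standard Borel spaces has Borel image and Borel inverse [22, §15]. So $w$ is a model-independent Borel function of the bracket paths.

Finally, define $\Psi_t$ for rational $t>1$ by Step 2 when its condition holds, and by Step 3 otherwise. Use zero where neither is defined. Set $\Psi_1=0$, and extend to all $t>1$ by left limits along the rationals. ∎

## Appendix C: Proof of Theorem 3

Write $\mathcal E(T)=\int_0^T|u_t-Kx_t|_R^2\,dt$.

**Part (a).** First run the algorithm with $U(x_t-x_1)$ in place of $\Psi_t(y)$. Each episode is a linear stochastic differential equation, so the solution is global. By Theorem 2, the two decoded paths coincide. This proves admissibility, and shows that every solution has this form.

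Choose a rational matrix $L^\circ$ that stabilizes $(A^\circ,B^\circ)$. We apply Lemma 3 to a compact set consisting of $L^\circ$ and a small neighborhood of the optimal affine law. All statements below hold almost surely for large $n$.

If episode $n$ passes, then $\log\det V_n=\mathcal O(n)$. Lemma 2 gives
$$\|\hat\theta_n-\theta\|^2\le cn/\lambda_{\min}(V_n)\le cn2^{-n/3}.\tag{4}$$
So $\kappa_{n+1}$ is the certainty equivalent law and lies in the chosen neighborhood. Also $|w_{2^{n+1}}|\le n$. By Lemma 3, episode $n+1$ passes. Thus one sufficiently late pass implies that all later episodes pass.

Suppose that only finitely many episodes pass. Then all late episodes use the listed gains. By Lemma 3, a late episode using $L^\circ$ passes or descends, and so leaves $j$ unchanged. Since $L^\circ$ occurs infinitely often in the list, $j$ is eventually constant. All late episodes must then descend. This gives both $|w_{2^n}|\to0$ and $|w_{2^n}|>n$, a contradiction.

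Hence all late episodes pass. Lemma 3 now gives $\lambda_{\min}(V_n)\ge c\sqrt{n2^n}$, and (4) improves to $\|\hat\theta_n-\theta\|^2=\mathcal O(\sqrt{n2^{-n}})$. By smoothness of the certainty equivalent law and Lemma 3,
$$\int_{I_n}|u-Kx|_R^2\,dt\le c\sqrt{n2^{-n}}\int_{I_n}(1+|w|^2+|v|^2)\,dt=\mathcal O(\sqrt{n2^n}).$$
The early episodes contribute a finite amount. Summing gives $\mathcal E(T)=\mathcal O(\sqrt{T\log T})$, and Lemma 1(b) finishes the proof.

**Part (b).** Let $\nu$ be the vector in Lemma 6. We first show that $K\nu\ne0$ for almost every plant, using closed-loop coordinates as in [24]. The pair $(D,K)$ determines $(A,B)$ smoothly through
$$D^\top P+PD+Q+K^\top RK=0,\qquad B=-P^{-1}K^\top R,\qquad A=D-BK .$$
The two parameter spaces have equal dimension, so the null set $\{K\nu=0\}$ has null image. Fix a plant outside that image, and take $h,\eta,\mathcal B$ from Lemma 6.

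Fix a policy and include its seed in $\mathcal F_0$. Condition on $\mathcal F_t$, with $x_t=a\in\mathcal B$. On $[t,t+h]$, the input is a fixed functional of the output and of the increment $Z$ of the cost record. On path space, define
$$\Phi(X,Z)=\int_0^h|u_s(\varphi(X),Z)-KX_s|_R^2\,ds\in[0,\infty].$$

Take $X^\pm$ from Lemma 6, and let $Z$ be an independent Brownian motion. On the event in that lemma, both paths generate the same input. By the triangle inequality, at least one has $\Phi\ge\eta$. So one of the two laws of $(X^\pm,Z)$, call it $\mathbb Q$, satisfies $\mathbb Q(\Phi\ge\eta)\ge1/4$.

Let $\mathbb P^\star$ be the law of the state and the cost record under the optimal feedback, started at $a$. Girsanov's theorem bounds relative entropy by half the expected integral of the squared drift difference. Hence $\mathrm{KL}(\mathbb Q\|\mathbb P^\star)\le c$ uniformly in $a\in\mathcal B$. For every event $E$,
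$$\mathbb Q(E)\log\frac1{\mathbb P^\star(E)}\le \mathrm{KL}(\mathbb Q\|\mathbb P^\star)+\log2 .$$
Therefore $\mathbb P^\star(\Phi\ge\eta)\ge p_0>0$, with $p_0$ independent of the policy and the past.

For $0<\eta'\le\eta$, let $\mathbb P'$ be the law obtained by following the policy until $\mathcal E$ has increased by $\eta'$, and the optimal feedback afterwards. The event $\{\Phi\ge\eta'\}$ has the same probability under $\mathbb P'$ as under the policy. Moreover, $\mathrm{KL}(\mathbb P'\|\mathbb P^\star)\le\frac12\|BR^{-1/2}\|^2\eta'$. For small $\eta'$, Pinsker's inequality yields
$$\mathbb P\big(\mathcal E(t+h)-\mathcal E(t)\ge\eta'\mid\mathcal F_t\big)\ge\tfrac12p_0\,\mathbf 1\{x_t\in\mathcal B\}.$$

Let $N_n=\#\{k<n:x_{kh}\in\mathcal B\}$. The strong law for bounded martingale differences gives
$$\mathcal E(nh)\ge\tfrac12p_0\eta'N_n-o(n).$$
By ergodicity, $x^\star_{kh}$ visits the concentric ball of half the radius with positive frequency. At each such visit, either $x_{kh}\in\mathcal B$, or $|x_{kh}-x^\star_{kh}|$ is at least half the radius. Lemma 1(a) therefore gives
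$$N_n\ge cn-c'\mathcal E(nh)-o(n).$$
Combining the two inequalities bounds $\liminf\mathcal E(T)/T$ below by a positive constant independent of the policy. Lemma 1(c) completes the proof. ∎

## Appendix D: Proof of Theorem 4

We modify Algorithm 1 as follows. Replace every $L_j$ by zero. In episode $n$, compute the input on a grid of mesh $2^{-3n}$, project it onto the ball of radius $n^2$, and hold it between grid points. Evaluate the tests and the integrals in (3) on this grid, using the estimate $\hat w$ constructed below. Any undefined decoder operation returns zero.

Write $\lesssim$ for an inequality that holds almost surely for large $n$, up to a fixed power of $n$. Since $A$ is Hurwitz, the state and its drift are $\mathcal O(n^2)$ on $[0,2^{n+1}]$. All bounds in the definition of tameness are therefore $\lesssim1$. For each scale $h=2^{-bn}$ used below, Gaussian tails and a union bound show that $x$ oscillates by $\lesssim\sqrt h$ on intervals of length $h$. The same holds for $v$ within an episode.

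**Step 1: Estimating brackets.** Take readings at spacing $\epsilon^4$ and average over the preceding window of length $\epsilon^2$. The bias and the noise are both $\lesssim\epsilon$, uniformly in time.

Next, suppose that $f(x)$ and $g(x)$ are known with error $\lesssim\epsilon^3$. Sum the products of their estimated increments at spacing $\epsilon^4$ over the preceding window of length $\epsilon^2$, and divide by $\epsilon^2$. The input errors contribute $\lesssim\epsilon^{-4}(\epsilon^3\epsilon^2+\epsilon^6)\lesssim\epsilon$. Freezing the gradients and dropping the drift also costs $\lesssim\epsilon$. What remains is
$$\nabla f(x_t)^\top\Big(\epsilon^{-2}\sum\Delta W\Delta W^\top\Big)\nabla g(x_t).$$
The middle matrix is an average of $\epsilon^{-2}$ independent terms with mean $I$. By chi-square concentration and a union bound over $2^{\mathcal O(n)}$ windows, it is within $\lesssim\epsilon$ of $I$. So $\Gamma(f,g)(x_t)$ is known with error $\lesssim\epsilon$.

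Read at spacing $2^{-648\cdot3^dn}$ on $[2^n-1,2^{n+1}]$. Since $648\cdot3^d=4\cdot18\cdot3^{d+2}$, iteration gives all brackets of depth at most $d+2$ on $I_n$, with error $\lesssim2^{-18n}$. The number of readings is as claimed.

**Step 2: Decoding.** At time $2^n$, truncate the estimated $G$ to its $p$ largest eigenvalues and factor it as $M_0^\top M_0$. Among these $p\times N$ factors, choose one nearest to the final $M$ of the preceding episode. Perturbation of the spectral subspace gives
$$\|M_0-U_nJ(x_{2^n})^\top\|\lesssim2^{-18n}$$
for an $\mathcal F_{2^n}$-measurable orthogonal matrix $U_n$.

Continue $\hat w$ by (1), with mesh $2^{-12n}$, and define the isometry $\iota_n(x)=\hat w_{2^n}+U_n(x-x_{2^n})$. Lemma 4 applies with $2^{13n}$ steps and $r\lesssim2^{-6n}$. It gives $|\hat w_t-\iota_n(x_t)|\lesssim2^{-5n}$ on the grid.

The same lemma and the choice of $M_0$ show that the coefficients of $\iota_{n+1}$ and $\iota_n$ differ by $\lesssim2^{-5n}$. So the isometries converge. The corresponding matrices $\theta_n$ in (2) satisfy $\|\theta_{n+1}-\theta_n\|\lesssim2^{-5n}$.

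**Step 3: Estimation.** Compare the computed sums in (3) with the exact integrals for $w=\iota_n(x)$. Decoding errors contribute $\lesssim2^{4n}2^{-5n}$. Discretizing the time integrals contributes $\lesssim2^n2^{-3n/2}$. The remaining martingale has quadratic variation $\lesssim2^{-2n}$, so it is $\lesssim2^{-n}$ by the exponential martingale inequality.

Both matrices in (3) are thus computed with error $\lesssim2^{-n/2}$. On a passing episode, the same is true of $\hat\theta_n$. So (4) holds with $\theta_n$ in place of $\theta$.

**Step 4: Control.** Suppose that $\kappa_n=0$, or that $\kappa_n$ is near the optimal law and $|w_{2^n}|\le n$. Compare the trajectory with the one in Lemma 3 that starts from the same point. Until the projection acts, the input is within $\lesssim2^{-3n/2}$ of $\kappa_n(w_t)+\sigma_nv_t$. By exponential stability, the two trajectories and their inputs differ by $\lesssim2^{-3n/2}$. The comparison input is $\mathcal O(n)$, so the projection never acts. Hence the conclusions of Lemma 3 hold with additive errors $o(1)$.

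If only finitely many episodes passed, the zero law would eventually be used forever. Lemma 3(a) would give $|w_{2^n}|\le n$ for large $n$, and Lemma 3(b) would give a late pass. So arbitrarily late passes occur. As in Appendix C, all late episodes then pass, and $\mathcal E(T)=\mathcal O(\sqrt{T\log T})$. Lemma 1(b) applies. ∎

## Appendix E: Auxiliary Results

**Lemma 1.** Let $e=x-x^\star$. For every admissible policy, almost surely:

(a) $\sum_{kh\le T}|e_{kh}|^2\le c_h\mathcal E(T)$ for every $h>0$, with $c_h$ independent of the policy;

(b) $\mathrm{Reg}(T)\le\mathcal O(\mathcal E(T)+\log T)$;

(c) $\liminf\mathrm{Reg}(T)/T\ge\liminf\mathcal E(T)/T$.

*Proof.* We have $\dot e=De+B(u-Kx)$ and $e_0=0$. So for some $\alpha>0$,
$$|e_t|^2\le c\int_0^t\exp(-\alpha(t-s))\,d\mathcal E(s).$$
This gives (a), and also $\int_0^T|e|^2dt\le c\,\mathcal E(T)$.

Let $\mathcal C(T)$ be the accumulated cost. Itô's formula and the Riccati equation give
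$$\mathcal C(T)=\mathcal E(T)+T\operatorname{tr}P+x_0^\top Px_0-x_T^\top Px_T+2\int_0^Tx^\top P\,dW.\tag{5}$$
A continuous local martingale $Y$ satisfies $\sup_{s\le T}|Y_s|=o(\langle Y\rangle_T)+\mathcal O(1)$. Subtract the version of (5) for $x^\star$. The resulting martingale has quadratic variation $\mathcal O(\mathcal E(T))$, and $|x_T^\star|^2=\mathcal O(\log T)$. This proves (b).

For (c), average (5) over terminal times in $[T-\sqrt T,T]$. The average of $x^\top Px$ is at most $c\,\mathcal C(T)/\sqrt T$, and the martingale is $o(\mathcal C(T))+\mathcal O(1)$. By monotonicity,
$$(1+o(1))\,\mathcal C(T)\ge\mathcal E(T-\sqrt T)+(T-\sqrt T)\operatorname{tr}P-\mathcal O(1).$$
The optimal cost is $T\operatorname{tr}P+o(T)$, so (c) follows. ∎

In the next two lemmas, $w=\iota_n(x)$ on $I_n$ for an $\mathcal F_{2^n}$-measurable isometry $\iota_n$, and $\theta_n$ is the corresponding matrix in (2).

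**Lemma 2.** Almost surely, for all large $n$ with $V_n\succeq I$,
$$\|\hat\theta_n-\theta_n\|^2\le c\,(n+\log\det V_n)/\lambda_{\min}(V_n).$$

*Proof.* We use the method of mixtures [23]. Let $Z=\int_{I_n}\psi\,d\widetilde W^i$. For each vector $\lambda$, the variable $\exp(\lambda^\top Z-\frac12\lambda^\top V_n\lambda)$ has mean at most one. Integrating over a standard Gaussian $\lambda$ and applying Markov's inequality gives
$$\mathbb P\big(Z^\top(I+V_n)^{-1}Z>\log\det(I+V_n)+2n\big)\le e^{-n}.$$
Row $i$ of $\hat\theta_n-\theta_n$ is $Z^\top V_n^{-1}$. The Borel–Cantelli lemma and $I+V_n\preceq2V_n$ give the claim. ∎

**Lemma 3.** On each $I_n$, apply $u=\kappa_n(w)+\sigma_nv$, where the affine law $\kappa_n$ and the initial state are $\mathcal F_{2^n}$-measurable. Almost surely, the following holds for every compact set $\mathcal K$ of pairs $(\iota,\kappa)$ such that $\kappa\circ\iota$ stabilizes the plant. There is $c$ such that, for all large $n$ with $(\iota_n,\kappa_n)\in\mathcal K$:

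(a) $|w_{2^{n+1}}|\le(n+|w_{2^n}|)/4$;

(b) if $|w_{2^n}|\le n$, then
$$\sup_{I_n}(|w|+|u|)\le cn,\qquad\int_{I_n}(|w|^2+|v|^2)\,dt\le c2^n,\qquad\lambda_{\min}(V_n)\ge\sigma_n^22^n/c.$$

*Proof.* By a countable exhaustion, we may fix $\mathcal K$. Given $\mathcal F_{2^n}$, the process $Z=(w,v)$ solves an affine equation with identity noise covariance. Its drift matrix is block triangular and ranges over a compact set of Hurwitz matrices. Its stationary laws therefore lie in a compact family of nondegenerate Gaussian laws. Couple it to a stationary solution $\bar Z$ driven by the same noise. Then
$$|Z_{2^n+s}-\bar Z_s|\le ce^{-\alpha s}(|w_{2^n}|+|\bar Z_0|).\tag{6}$$

Gaussian tails and a union bound over unit intervals give $\sup_{s\le2^n}|\bar Z_s|\le n^{2/3}$, except with probability $\mathcal O(2^n\exp(-cn^{4/3}))$. Monomials in $\bar Z$ of degree at most four have exponentially decaying autocovariances. By Chebyshev's inequality, their time averages are within $2^{-n/4}$ of their means, except with probability $\mathcal O(2^{-n/2})$. Both probabilities are summable.

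Now (6) gives (a) and the first bound in (b). When $|w_{2^n}|\le n$, replacing $\bar Z$ by $Z$ changes the integrals of these monomials by $\mathcal O(n^4)$. So the Gram matrix of $v$ and the monomials in $w$ of degree at most two lies between $2^nI/c$ and $c2^nI$. This gives the second bound. Since $v=(u-\kappa_n(w))/\sigma_n$, this feature vector is the image of $\psi$ under an invertible linear map of norm $\mathcal O(1/\sigma_n)$. The third bound follows. ∎

**Lemma 4.** Let $F\in C^4(\mathbb R^p,\mathbb R^N)$, and let $z_0,\dots,z_\ell$ satisfy $|z_{k+1}-z_k|\le r$. On the segments joining consecutive points, suppose that $J$ has rank $p$. Suppose also that $\Lambda\ge2$ bounds $|z|$, $\|G^+\|$, and the derivatives of $F$ of orders one to four there.

Run (1) with values of $F,G,H$ at the $z_k$ that have errors at most $\epsilon$, inverting only the $p$ largest eigenvalues of $G$. Let $\|M_0-UJ_0^\top\|\le\epsilon$, with $U$ orthogonal. There is $c=c(p,N)$ such that, for all $k\le\ell$,
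$$\|M_k-UJ_k^\top\|+|\hat w_k-\hat w_0-U(z_k-z_0)|\le\Lambda^c\,\ell\,(r^3+\epsilon),$$
provided that the right side is at most one.

*Proof.* Here $\mathcal O$ hides powers of $\Lambda$, and $\rho=r^3+\epsilon$. First take exact data. Since $J^\top G^+J=I$,
$$\mathcal L[Jb]_{ij}=\nabla f_i^\top\nabla^2f_j\,b\qquad(b\in\mathbb R^p).$$
Let $\Delta=J_{k+1}-J_k$. Expansion about the midpoint of the $k$-th segment cancels the second-order terms, and gives
$$\Theta_k=\tfrac12(J_k+J_{k+1})\Delta^\top+\mathcal O(r^3),$$
$$\tfrac12(J_k^\top G_k^++J_{k+1}^\top G_{k+1}^+)(F_{k+1}-F_k)=z_{k+1}-z_k+\mathcal O(r^3).\tag{7}$$
It follows that $\Theta_k^\top G_k^+\Theta_k=\Delta\Delta^\top+\mathcal O(r^3)$, and hence
$$G_k+\Theta_k-\tfrac12\Theta_k^\top G_k^+\Theta_k=J_kJ_{k+1}^\top+\mathcal O(r^3).$$
Inexact data add $\mathcal O(\epsilon)$ to these relations, because the nonzero eigenvalues of $G$ are at least $1/\Lambda$.

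Put $T_k=M_kG_k^+J_k$, using the exact $G_k$ and $J_k$. Then $T_0=U+\mathcal O(\epsilon)$, and there are matrices $E_k=\mathcal O(\rho)$ with
$$M_{k+1}=T_kJ_{k+1}^\top+M_kE_k,\qquad T_{k+1}=T_k+M_kE_kG_{k+1}^+J_{k+1}.$$
If $c$ is large enough, induction gives $\|T_k\|\le2$ and $\|M_k\|\le3\Lambda$. So $T_{k+1}-T_k=\mathcal O(\rho)$, which proves the bound on $M_k$.

Next, $M_kG_k^+=T_kJ_k^\top G_k^+$. By (7),
$$\hat w_{k+1}-\hat w_k=T_k(z_{k+1}-z_k)+\mathcal O(\rho).$$
Summation by parts bounds every partial sum of $(T_k-U)(z_{k+1}-z_k)$ by $\mathcal O(\ell\rho)$. This proves the bound on $\hat w_k$. ∎

**Lemma 5.** Let $\phi,\phi'$ be analytic sensors on $\mathbb R^p$, with brackets $f_i,f_i'$. Suppose that $a$ is regular for $\phi$ and that $f_i(a)=f_i'(a')$ for all $i$. Then some isometry $\gamma$ satisfies $\gamma(a)=a'$ and $\phi'\circ\gamma=\phi$.

*Proof.* Choose brackets $F=(F^1,\dots,F^p)$ with independent gradients at $a$, and let $F'$ be their counterparts for $\phi'$. The entries of $G=[\Gamma(F^i,F^j)]$ are brackets, so $G'(a')=G(a)$ is invertible. Thus $F$ and $F'$ are analytic charts at $a$ and $a'$, with $F(a)=F'(a')$. In the first chart,
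$$\frac{\partial g}{\partial F^i}=\sum_j(G^{-1})_{ij}\,\Gamma(F^j,g).$$
Since $\Gamma$ obeys the product rule, each Taylor coefficient of a bracket in this chart is a universal polynomial in bracket values and $1/\det G$. So corresponding brackets have the same Taylor series in the two charts.

Let $\gamma=(F')^{-1}\circ F$. Near $a$, we get $\phi'\circ\gamma=\phi$ and $G'\circ\gamma=G$. The second identity and the chain rule show that the Jacobian of $\gamma$ is orthogonal. Hence $\gamma$ is locally the restriction of a Euclidean isometry. The first identity extends to $\mathbb R^p$ by analyticity. ∎

**Lemma 6.** If $\varphi$ is concealing, there is a unit vector $\nu$ with the following property. Whenever $K\nu\ne0$, there are $h,\eta,b>0$ and an open ball $\mathcal B$ such that each $a\in\mathcal B$ is the starting point of two processes $X^\pm$ on $[0,h]$. Each process is a Brownian motion plus an adapted drift bounded by $b$, and with probability at least $1/2$,
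$$\varphi(X^+)=\varphi(X^-)\ \text{ on }[0,h],\qquad\int_0^h|K(X_s^+-X_s^-)|_R^2\,ds\ge4\eta .$$

*Proof.* Suppose first that there is a mirror, with unit normal $\nu$ and a point $a_0$ on it. Let $h=1$ and $X^+=a+W$. Obtain $X^-$ by reflecting $X^+$ after it first hits the mirror. Both are Brownian motions, and their outputs agree. As $a\to a_0$, the difference $X^+-X^-$ converges uniformly to $2\nu\nu^\top W$, almost surely. The limiting integral is almost surely positive, so a small $\eta$ and a small ball suffice.

Now suppose that $\mathcal S$ contains an open set. Let $r<p$ be the largest rank of the bracket gradients on that set, attained at $a_0$. Choose a vector $F$ of $r$ brackets whose Jacobian $J$ has rank $r$ at $a_0$. Near $a_0$, the gradient of every bracket lies in the row space of $J$. So on a small closed ball $\mathcal B_0$ about $a_0$, every bracket is a smooth function of $F$. In particular, this holds for $\varphi$ and for $JJ^\top=g(F)$.

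On $\mathcal B_0$, define
$$S_1=J^\top g(F)^{-1/2},\qquad\mu=-\tfrac12J^\top g(F)^{-1}\Delta F,$$
where $\Delta$ is the Laplacian. Let the columns of $S_2$ be a smooth orthonormal basis of $\ker J$, and let $\nu$ be the first column of $S_2(a_0)$. If $r=0$, omit $S_1$ and take $\mu=0$ and $S_2=I$. Extend these fields to bounded Lipschitz fields by projecting onto $\mathcal B_0$.

With independent Brownian motions $W^1,W^2$, solve
$$dX^\pm=\mu(X^\pm)\,dt+S_1(X^\pm)\,dW^1\pm S_2(X^\pm)\,dW^2,\qquad X_0^\pm=a .$$
Since $S_1S_1^\top+S_2S_2^\top=I$, each martingale part is a Brownian motion. Inside $\mathcal B_0$, Itô's formula gives
$$dF(X^\pm)=g(F(X^\pm))^{1/2}\,dW^1 .$$
By pathwise uniqueness, the two outputs agree until one process leaves $\mathcal B_0$.

Let $\mathcal B$ be the ball of radius $\sqrt h$ about $a_0$. As $h\to0$, the probability of such an exit by time $h$ tends to zero, uniformly in $a\in\mathcal B$. Also, uniformly in $a$,
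$$\mathbb E\sup_{s\le h}|X^+_s-X^-_s-2S_2(a_0)W^2_s|^2=\mathcal O(h^2).$$
By Brownian scaling, $h^{-2}\int_0^h|K(X^+-X^-)|_R^2\,ds$ therefore converges in law, uniformly in $a$, to $4\int_0^1|KS_2(a_0)W_s^2|_R^2\,ds$. This limit is almost surely positive when $K\nu\neq0$. Choosing $\eta/h^2$ and then $h$ small enough completes the proof. ∎
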